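# Joint Policy Testing in Large and Continuous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner follows one adaptive trajectory of a discounted Markov decision process and must certify the signs of $J$ policy values with error probability at most $\delta$. In the tabular case, the optimal sample complexity is asymptotically $T^\star\log(1/\delta)$, where $T^\star$ is the usual max–min characteristic time. We solve the problem on general state spaces with finitely many discrete states and an atomless remainder, assuming neither smoothness nor transition densities. There the usual formula gives the wrong answer. The optimal constant is the characteristic time $T^\circ$ of an *unfolded* process, in which an alternative may remember everything since the last discrete state. We prove a lower bound for every $\delta<1/2$ and give one algorithm that attains

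$$\lim_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}=T^\circ(p)$$

at every such instance. To first order, the Markov property is therefore worth nothing at continuous states. The factor-$J$ gain from sharing samples can vanish entirely, and $T^\circ/T^\star$ can be exponentially large. The same constant governs large tabular problems. When states are split into $M$ equivalent copies, the optimal constant moves from at most $T^\star$ to $T^\circ$ at the scale $M\asymp\log(1/\delta)$.

## 1 Introduction

Two policies that reach the same state can share whatever is learned about its future. This use of the Markov property makes joint testing cheaper than separate experiments. It also lets a learner reach an informative state by a shortcut that no target policy takes.

Wang and Ariu (2026) quantify these gains for tabular Markov decision processes (MDPs). They show that certifying the signs of $J$ policy values from one trajectory costs $(T^\star(p)+o(1))\log(1/\delta)$ transitions. The inverse of $T^\star(p)$ is the largest rate at which a feasible allocation accumulates Kullback–Leibler (KL) divergence against every kernel with a different answer. It can be $J$ times smaller than the cost of separate tests.

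That theorem fixes a finite state space and lets $\delta$ vanish. In applications, a state often contains a user profile or a vector of measurements, and it is rarely seen twice. The definition of $T^\star(p)$ still makes sense, and it still predicts large gains. We ask whether any correct test can realize them, and what the optimal cost is otherwise.

Our main contribution is an exact answer. We divide the state space into a finite set of discrete states, such as a reset state, and a continuous remainder. Let $T^\circ(p)$ be the value of the same max–min program when alternatives may depend on the whole path since the last discrete state. Then $T^\circ(p)$ is the optimal constant, *even though the test is required to be correct only on Markov kernels*.

**The unfolded lower bound.** Theorem 1 shows that every correct strategy satisfies

$$\mathbb E_p[\tau]\ge T^\circ(p)\,\mathrm{kl}(1-\delta,\delta)-2D(p),$$

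where $D(p)$ is a hitting time. A change of measure to one Markov alternative yields only $T^\star(p)$. We instead imitate a history-dependent alternative by a random Markov kernel whose states store the history.

**Attaining the bound.** We introduce PT-QSC, for *Policy Testing by Quantizing, Selecting and Certifying*. It searches a countable family of finite-resolution experiments and stops on a likelihood-ratio certificate. Theorem 2 shows that it attains $T^\circ(p)$ without knowing $p$. The main difficulty is to prove that quantization loses no information, uniformly over alternatives and for singular kernels. We do this by recording earlier states more finely than later ones.

**Where the tabular theory applies.** Theorem 3 splits the states of an arbitrary finite instance into $M$ copies. The tabular characteristic time stays below $T^\star$ for every $M$. Yet the optimal constant is close to $T^\circ$ once $M$ exceeds a large multiple of $\log(1/\delta)$, although many states are then revisited. This scale is sharp. Whenever $T^\star<T^\circ$, the tabular asymptotics thus require $\delta$ to be exponentially small in the number of states.

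**Consequences and scope.** Proposition 1 is an exact direct-sum theorem: with one discrete state, policies that act differently there share no information. Proposition 2 gives chains of length $n$ on which $T^\circ/T^\star$ is asymptotically at least $J\max\{1,2^n/(n+2)\}$. Our upper bounds are first-order statements about samples. We make no claim about running time.

### 1.1 Related work

**Characteristic times.** The max–min formula goes back to Chernoff (1959). It is attained in best-arm identification (Garivier and Kaufmann, 2016) and underlies navigation-constrained exploration (Al Marjani et al., 2021). Ariu et al. (2026) attain it for one policy under static sampling, and Wang and Ariu (2026) for joint testing along a trajectory. Sethi et al. (2026) treat sequential tests for Markovian data. When all states are discrete, our constant is that of Wang and Ariu.

**Markov and history-dependent evaluation.** Jiang and Li (2016) and Kallus and Uehara (2020) derive different efficiency bounds for off-policy evaluation with and without the Markov property. The estimator of Kallus and Uehara attains the smaller bound under convergence conditions on nuisance estimates. R. Wang (2026) studies instance-optimal certification from history-dependent logs. We determine which model governs a test that must be valid for all Markov kernels, and we optimize over exploration.

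**Structure hidden in large spaces.** That continuous variables can conceal dependence is an established idea (Robins and Ritov, 1997; Shah and Peters, 2020). Our random forest of states adapts the subsampling argument of Barber (2020). Randomly labeled observations give worst-case lower bounds in reinforcement learning (Sekhari et al., 2021; Foster et al., 2022; Jia et al., 2024). These works prove impossibility results or construct particular hard families. What is new here is the exact constant at each instance, a matching algorithm, and the linear threshold in the number of states.

## 2 Problem setup and lower bound

The state space $\mathcal S=\mathcal S_0\sqcup\mathcal S_1$ is standard Borel. The set $\mathcal S_0$ of *discrete states* is known, finite and nonempty, and $\mathcal S_1$ is empty or uncountable. The action set $\mathcal A$ is finite. The learner knows the discount $\gamma\in(0,1)$, the initial law $\rho$, a Borel reward $r:\mathcal S\times\mathcal A\to[-1,1]$, and stationary Borel policies $\pi^{(1)},\dots,\pi^{(J)}$.

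Let $\mathcal P$ be the set of all Borel transition kernels, and $V_{p,j}$ the value of $\pi^{(j)}$ from $\rho$ under $p$. A kernel is *diffuse* if $p(\{y\}\mid x,a)=0$ for all $x,a$ and all $y\in\mathcal S_1$. It need not have a density. For example, it may copy some coordinates of the state and add continuous noise to others.

We assume given a refining sequence of finite Borel partitions $\mathcal G_k$ that generates the Borel sets. Each discrete state is a cell, and every other cell is uncountable. On a cell of $\mathcal G_k$, each $r(\cdot,a)$ varies by at most $1/k$, as does each target policy in total variation. Such partitions exist, for instance, if $\mathcal S_1$ is a finite disjoint union of boxes on which these functions are uniformly continuous.

### 2.1 Nontriviality and correct testing

Put $r^{(j)}(x)=\sum_a\pi^{(j)}(a\mid x)r(x,a)$, and let $r^{(j)}(\rho)$ be its mean under $\rho$.

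**Assumption 1** (Nontriviality)**.** *The support of $\rho$ is $\mathcal S_0$, and for every $j$,*

$$r^{(j)}(\rho)+\frac{\gamma}{1-\gamma}\inf_x r^{(j)}(x)<0<r^{(j)}(\rho)+\frac{\gamma}{1-\gamma}\sup_x r^{(j)}(x).$$

**Assumption 2** (Anchor-policy recurrence)**.** *Under uniformly random actions,*

$$D(p):=\sup_{x\in\mathcal S}\max_{z\in\mathcal S_0}\mathbb E_{p}\big[\min\{t\ge1:X_t=z\}\mid X_0=x\big]<\infty .$$

For $\mathcal S_1=\varnothing$, both follow from the assumptions of Wang and Ariu (2026). A continuous MDP with a reset action fits the model by taking $\mathcal S_0$ to be one start state, whose outgoing transition generates the continuous initial state.

Assumption 1 is in force throughout. A kernel is *admissible* if it satisfies Assumption 2 and all $V_{p,j}$ are nonzero. Write $\mathrm{Ans}(p)\in\{\pm1\}^J$ for their signs. A strategy observes one trajectory started from $\rho$, chooses its actions, stops at a time $\tau$, and returns $\hat\imath$.

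**Definition 1.** *A strategy is δ-probably correct (δ-PC) if, for every admissible $p\in\mathcal P$, it stops almost surely and $\mathbb P_p(\hat\imath\ne\mathrm{Ans}(p))\le\delta$.*

### 2.2 Occupancy measures and the unfolded characteristic time

A *segment* of depth $m\ge0$ is a path $h=(x_0,a_0,\dots,a_{m-1},x_m)$ with $x_0\in\mathcal S_0$ and $x_1,\dots,x_m\in\mathcal S_1$. Let $H_t$ be the segment from the last discrete state up to time $t$. An *unfolded kernel* is a Borel kernel $q(\cdot\mid h,a)$ on $\mathcal S$, and $\mathcal Q$ is the set of these kernels. Markov kernels read only the last state of $h$, so $\mathcal P\subseteq\mathcal Q$. Values $V_{q,j}$ are defined by running $\pi^{(j)}$ under $q$.

Fix a home state $o\in\mathcal S_0$. A *tour* starts at $o$, chooses actions by any randomized history-dependent rule, and ends at $o$ at a stopping time $\ell\ge1$ with $\mathbb E_p[\ell]<\infty$. Its occupancy is

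$$\omega(\cdot)=\frac1{\mathbb E_p[\ell]}\,\mathbb E_p\sum_{t<\ell}\mathbf 1\{(H_t,A_t)\in\cdot\}.$$

Let $\Sigma_p$ be the set of tour occupancies. It is convex, since one can randomize between tours.

For admissible $p$, put $\sigma=\mathrm{Ans}(p)$ and

$$W(q)=\min_j\sigma_jV_{q,j},\qquad \Phi(\omega,q)=\int\mathrm{KL}\big(p(\cdot\mid h,a)\,\|\,q(\cdot\mid h,a)\big)\,d\omega(h,a).$$

The alternatives are the kernels with $W(q)<0$. Define the Markov and unfolded characteristic times by

$$\frac1{T^\star(p)}=\sup_{\omega\in\Sigma_p}\ \inf_{q\in\mathcal P:\,W(q)<0}\Phi(\omega,q),\qquad \frac1{T^\circ(p)}=\sup_{\omega\in\Sigma_p}\ \inf_{q\in\mathcal Q:\,W(q)<0}\Phi(\omega,q).\tag{1}$$

We denote the two inner infima by $F^\star(\omega)$ and $F^\circ(\omega)$. Lemma 1 shows that $0<T^\star\le T^\circ<\infty$, and that both equal the tabular characteristic time if $\mathcal S_1=\varnothing$.

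**Joint versus separate testing.** An unfolded alternative for policy $j$ can agree with $p$ on every segment containing an action that $\pi^{(j)}$ would not take. After such an action, the trajectory says nothing about policy $j$ until it meets a discrete state. Let $T_j^\star$ and $T_j^\circ$ be the characteristic times for testing policy $j$ alone.

**Proposition 1** (Direct sum)**.** *Suppose $\mathcal S_0=\{o\}$ and the laws $\pi^{(j)}(\cdot\mid o)$ have disjoint supports. Then every admissible $p$ satisfies*

$$T^\circ(p)=\sum_{j=1}^JT_j^\circ(p).$$

This holds even if the policies agree away from $o$ and induce the same law on state sequences.

### 2.3 Lower bound

**Theorem 1** (Unfolded lower bound)**.** *Let $p$ be admissible and diffuse. For every $\delta<1/2$ and every δ-PC strategy,*

$$\mathbb E_p[\tau]\ge T^\circ(p)\,\mathrm{kl}(1-\delta,\delta)-2D(p).$$

Here $\mathrm{kl}$ is the binary divergence, so $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$.

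The proof in Appendix B samples a large forest of paths from an unfolded alternative before the interaction begins. Distinct nodes occupy distinct states, so a random walk on the forest is a Markov kernel. This kernel has the wrong sign with high probability. The learner cannot distinguish it from the unfolded alternative until it takes the same branch twice.

## 3 PT-QSC: quantize, select, and certify

A quantized MDP is generally not Markov, but it is still an unfolded process, because discrete states are observed exactly. A test that rejects all unfolded alternatives can therefore quantize freely. PT-QSC uses this observation within a two-stage design in the style of Kiefer and Sacks (1963).

### 3.1 Quantize: describe an experiment by finite data

A *resolution* consists of positive integers $k,n$ and $k_1,\dots,k_n\ge k$. Set $k_m=k$ for $m>n$. A state at depth $m\ge1$ is recorded through its cell in $\mathcal G_{k_m}$. Actions and discrete states are recorded exactly. Write $\bar h$ for the record of a segment.

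A *coarse kernel* $\bar q(c\mid\bar h,a)$ specifies the law of the next cell. Every $q\in\mathcal Q$ induces one: start at the first state of $\bar h$, play its actions and then $a$, and condition on its cells. When actions depend only on the record, the record evolves according to $\bar q$.

Let $\bar V_j(\bar q)$ be the value obtained after freezing $r$ and $\pi^{(j)}$ at a representative of each cell of $\mathcal G_k$. If $q$ induces $\bar q$, the coupling bound in Appendix A gives

$$|V_{q,j}-\bar V_j(\bar q)|\le C_\gamma/k,\qquad C_\gamma:=3/(1-\gamma)^2.\tag{2}$$

A *plan* $v$ consists of a resolution and the following data:

- a rule with rational probabilities that reads only the record and makes between $1$ and $n$ *active* steps from $o$;
- a predictor $f(c\mid\bar h,a)$, with positive rational probabilities, for depths below $n$;
- a rational $\eta\in(0,1)$ and a proposed answer $\sigma^v\in\{\pm1\}^J$.

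After the active steps, uniform actions are played until the state is $o$. This completes one tour.

### 3.2 Select: compare evidence per transition

Plan $v$ must reject the set

$$\mathcal N_v=\{\bar q:\min_j\sigma^v_j\bar V_j(\bar q)\le C_\gamma/k\},$$

which is nonempty by Assumption 1 and (2). One tour supplies the evidence

$$\phi_{\bar q}=\sum_{t\text{ active}}\log\frac{f(c_{t+1}\mid\bar H_t,A_t)}{\bar q(c_{t+1}\mid\bar H_t,A_t)+\eta f(c_{t+1}\mid\bar H_t,A_t)},\tag{3}$$

where $c_{t+1}$ is the recorded cell of $X_{t+1}$. The *rate* of the plan is

$$g_v=\inf_{\bar q\in\mathcal N_v}\mathbb E_p[\phi_{\bar q}]\big/\mathbb E_p[\ell].$$

Its estimate $\hat g_v$ replaces both expectations by averages over pilot tours.

There are countably many plans, and we fix an enumeration. The *size* of a plan is the maximum of its index, its parameter $n$, the number of possible active records, and $\sup|\phi_{\bar q}|$. The size is finite and does not depend on $p$.

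### 3.3 Certify: reject every coarse alternative

The selected plan is run on fresh tours until the evidence against all of $\mathcal N_v$ crosses a threshold. This is a sequential form of universal inference (Wasserman et al., 2020). The threshold depends on neither $J$ nor the resolution.

**Algorithm 1** PT-QSC

1. Play uniform actions until the state is $o$.
2. For $i=1,2,\dots$, put $L_i=\log(1/\delta)+i$ and do the following.
   - **Quantize.** List the plans of size at most $\log L_i$. If there are none, go to the next $i$.
   - **Select.** Run each for $\lceil\sqrt{L_i}\rceil$ tours, and choose a plan $v$ maximizing $\hat g_v$.
   - **Certify.** Run $v$ for at most $\lceil L_i\log L_i\rceil$ new tours. Return $\sigma^v$ as soon as $\inf_{\bar q\in\mathcal N_v}\sum\phi_{\bar q}\ge L_i$, where the sum is over these tours.

### 3.4 Main guarantee

**Theorem 2** (Correctness and asymptotic upper bound)**.** *PT-QSC is δ-PC for every $\delta\in(0,1)$. For every admissible $p$,*

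$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le T^\circ(p).$$

Combining this with Theorem 1 gives the main result.

**Corollary 1** (Asymptotic optimality)**.** *At every admissible diffuse kernel, PT-QSC satisfies $\mathbb E_p[\tau_\delta]/\log(1/\delta)\to T^\circ(p)$, and no family of δ-PC strategies has a smaller limit inferior.*

The error bound in Theorem 2 holds for every unfolded kernel. Protection against arbitrary failures of the Markov property between discrete states is thus free to first order.

### 3.5 Proof sketch

1. **Correctness.** If the proposed answer is wrong, the true coarse kernel lies in $\mathcal N_v$. The exponential of the evidence against it is a supermartingale.
2. **Bounded information costs.** Mixing an alternative with a little of $p$ bounds its row divergences, but may destroy its wrong sign. Lemma 3 restores the sign at small cost.
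3. **No loss from quantization.** We approximate a nearly optimal tour and then choose the resolutions backward in depth. Each recorded cell then nearly determines the law of the next one. Every coarse alternative lifts to an unfolded one of almost the same cost, so $\sup_vg_v\ge1/T^\circ$ (Lemma 5).
4. **Selection.** Plan sizes grow slowly enough that pilots and failed rounds cost $o(\log(1/\delta))$.

## 4 Large tabular models and an illustration

Take any finite MDP with state set $\mathcal S_0\sqcup\mathcal B$, together with its target policies. Attach a *tag* to each state in $\mathcal B$, drawn uniformly and afresh at each visit. Rewards, policies and base transitions ignore the tag. Tags in $\{1,\dots,M\}$ give a tabular kernel $p_M$, and tags in $[0,1]$ give a diffuse kernel $p_\infty$.

Let $\mathrm{SC}(M,\delta)$ be the infimum of $\mathbb E_{p_M}[\tau]$ over strategies that are δ-PC on the finite state space of $p_M$. Such a strategy may be tuned to $p_M$, but it must remain correct if the tags matter.

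**Theorem 3** (Threshold in the number of states)**.** *Suppose $p_\infty$ is admissible. For every $\varepsilon>0$ there are $\kappa_-,\kappa_+,\delta_0>0$ such that, for $\delta\le\delta_0$ and $L=\log(1/\delta)$:*

*(a) if $M\le\kappa_-L$, then $\mathrm{SC}(M,\delta)\le(T^\star(p_\infty)+\varepsilon)L$;*

*(b) if $M\ge\kappa_+L$, then $|\mathrm{SC}(M,\delta)-T^\circ(p_\infty)L|\le\varepsilon L$.*

An argument that excludes repeated states would need $M\gg L^2$. The proof of (b) instead shows that each repeat reveals a bounded amount of information. Part (a) uses a strategy tuned to the instance, and serves to show that the scale in (b) cannot be lowered.

**An example.** Let $\mathcal S_0=\{o\}$, $\mathcal B=\{b_1,\dots,b_n,\mathrm{win},\mathrm{lose}\}$ and $\mathcal A=\{0,1,\dots,J\}$. The base transitions are as follows.

- Every action leads from $o$ to $b_1$.
- At $b_i$ with $i<n$, action $0$ advances to $b_{i+1}$. Every other action advances with probability $1/2$ and otherwise returns to $o$.
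- From $b_n$, a coin leads to win with probability $(1+\Delta)/2$, and to lose otherwise. Both then return to $o$.

The reward is $+1$ at win, $-1$ at lose, and zero elsewhere. Policy $j$ plays $j$ at $o$ and $1$ elsewhere. This is a variant of the reset chain of Wang and Ariu (2026). Put $I_\Delta=\mathrm{kl}(\frac{1+\Delta}2,\frac12)$.

**Proposition 2** (Loss of sharing and of shortcuts)**.** *For the kernel $p_\infty$ of this example, with $J,n,\gamma$ fixed and $\Delta\downarrow0$,*

$$T^\star\sim T_j^\star\sim\frac{n+2}{I_\Delta},\qquad T^\circ\ge\frac{J\max\{n+2,\,2^n\}}{I_\Delta}.$$

For $n=1$, the Markov formula prices all $J$ tests as one, whereas every correct strategy pays for each of them. For $J=1$, the Markov formula reaches the coin through action $0$. Samples obtained that way cannot certify the target policy.

## 5 Conclusion

On general state spaces, the first-order complexity of joint policy testing is $T^\circ(p)$. Information can be pooled across different paths only at discrete states. In tabular models with many equivalent states, the same constant applies unless $\log(1/\delta)$ is at least of the order of their number. Recovering the gains predicted by $T^\star$ in these settings requires a restriction on the model class.

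Several questions remain. We do not determine the constant when $M/\log(1/\delta)$ has a finite positive limit. For kernels with atoms in $\mathcal S_1$, such as deterministic continuous dynamics, we prove only the upper bound. We also give no convergence rate and no efficient implementation for PT-QSC.

## Appendix roadmap

Appendix A establishes basic properties of the characteristic times and proves Proposition 1. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E analyzes the example.

Throughout, $p$ is admissible, $\sigma=\mathrm{Ans}(p)$ and $D=D(p)$. The constant $C$ depends only on $p$ and the known problem data, while $C_\varepsilon$ may also depend on $\varepsilon$. Both may change between displays.

## A Properties of the characteristic times

We use two standard facts.

*Coupling.* If two unfolded kernels have rows within $\eta$ in total variation, their values differ by at most $C_\gamma\eta$. The same holds if the kernel is fixed and the rewards and action laws change by at most $\eta$. In both cases, the trajectories can be coupled to disagree by time $t$ with probability at most $(t+1)\eta$.

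*Change of measure.* Let $\ell$ be a stopping time that is almost surely finite under $p$. By the chain rule, the divergence between the laws of the stopped transcript under $p$ and $q\in\mathcal Q$ is

$$\mathbb E_p\sum_{t<\ell}\mathrm{KL}\big(p(\cdot\mid H_t,A_t)\,\|\,q(\cdot\mid H_t,A_t)\big).\tag{4}$$

By data processing, (4) is at least $\mathrm{kl}(\mathbb P_p(E),\mathbb P_q(E))$ for every event $E$ determined by that transcript.

Let $q^z$ denote the kernel that sends every state to $z$. Its $j$-th value is $r^{(j)}(\rho)+\frac\gamma{1-\gamma}r^{(j)}(z)$.

**Lemma 1** (Finiteness and the tabular case)**.** *We have $0<T^\star\le T^\circ<\infty$. If $\mathcal S_1=\varnothing$, both equal the characteristic time of Wang and Ariu (2026).*

*Proof.* The middle inequality follows from $\mathcal P\subseteq\mathcal Q$. By Assumption 1 and coupling, $(1-\eta)q^z+\eta p$ is an alternative for some $z$ and $\eta>0$. Its cost is at most $\log(1/\eta)$, so $T^\star>0$.

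Put $w=\min_j|V_{p,j}|$ and choose $n$ with $2\gamma^n/(1-\gamma)\le w/2$. Consider the tour that travels to a state drawn from $\rho$, follows a uniformly chosen target for $n$ steps, and returns home. If $\sigma_jV_{q,j}<0$, the laws of the rollout of $\pi^{(j)}$ under $p$ and $q$ are at least $(1-\gamma)w/4$ apart in total variation. Pinsker's inequality and (4) give $F^\circ(\omega)>0$.

If $\mathcal S_1=\varnothing$, then $\mathcal Q=\mathcal P$, and tour occupancies satisfy the stationary flow equations. Conversely, a strictly positive stationary occupancy is that of the first-return tour of its policy. Mixing any stationary occupancy with weight $\theta$ on the uniform-policy occupancy makes it positive, and retains a fraction $1-\theta$ of its objective. The two suprema therefore agree. □

**Lemma 2** (Correctness at all Markov alternatives)**.** *If a strategy is δ-PC and $q\in\mathcal P$ has $W(q)<0$, then $\mathbb P_q(\tau<\infty,\hat\imath=\sigma)\le\delta$.*

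*Proof.* Mix each row of $p$ with a little of $\rho$, obtaining a kernel $p'$ with nonzero values. For $t>0$, the kernel $q_t=(1-t)q+tp'$ satisfies Assumption 2. By the resolvent formula, each of its values is real analytic in $t\in[0,1]$. It is nonzero at $t=1$, so it has finitely many zeros.

Thus $q_t$ is an admissible alternative for all small $t>0$, and $\mathbb P_{q_t}(\tau\le n,\hat\imath=\sigma)\le\delta$. Let $t\downarrow0$ and then $n\to\infty$. □

The same proof applies on the finite state spaces of Section 4.

**Lemma 3** (Creating a margin)**.** *For all sufficiently small $\varepsilon>0$, every $\omega\in\Sigma_p$, and every $q\in\mathcal Q$ with $W(q)\le\varepsilon$, there is $q'\in\mathcal Q$ with*

$$W(q')\le-\varepsilon,\qquad\Phi(\omega,q')\le\Phi(\omega,q)+C\varepsilon.$$

*If $q$ is Markov, so is $q'$.*

*Proof.* Let $j$ attain $W(q)$. Changing the sign of $r$ if needed, assume $\sigma_j=1$. We may also assume $V_{q,j}>-\varepsilon$.

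Assumption 1 gives a constant $\beta>0$ and a state $z$ with $V_{q^z,j}<-2\beta$. If $z\in\mathcal S_1$, this inequality holds on an uncountable cell. In that case, choose $z$ so that $\omega$ gives no mass to segments ending at $z$, and so that $\pi^{(j)}$ almost surely never visits $z$ under $q$ from any discrete state. These conditions exclude only countably many points.

Run $\pi^{(j)}$ from $x\in\mathcal S_0$, and let $\ell\in[1,\infty]$ be the next time in $\mathcal S_0$. Put

$$R_q(x)=\mathbb E_q\sum_{t<\ell}\gamma^tr(X_t,A_t),\qquad\Gamma_q(x,y)=\mathbb E_q[\gamma^\ell;\ \ell<\infty,\ X_\ell=y].$$

The vector of values on $\mathcal S_0$ is $v_q=(I-\Gamma_q)^{-1}R_q$. With $d=R_{q^z}+\Gamma_{q^z}v_q-v_q$ and $\varepsilon\le\beta$,

$$\rho^\top(I-\Gamma_{q^z})^{-1}d=V_{q^z,j}-V_{q,j}\le-\beta.$$

The row vector multiplying $d$ is nonnegative and has mass at most $1/(1-\gamma)$. Hence some $x\in\mathcal S_0$ has $d(x)\le-\beta(1-\gamma)$.

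Obtain $q'$ by replacing the rows at $x$ with $(1-\theta)q+\theta q^z$. If $z\in\mathcal S_1$, also make $z$ absorbing. Then $(R,\Gamma)$ changes only in row $x$, where it becomes the corresponding mixture. Consequently,

$$V_{q',j}-V_{q,j}=\theta d(x)\,\rho^\top(I-\Gamma_{q'})^{-1}e_x\le-\theta\beta(1-\gamma)\min_{y\in\mathcal S_0}\rho(y).$$

Choose $\theta=C\varepsilon$ so that the right side equals $-2\varepsilon$. For $\omega$-almost every row we have $q'\ge(1-\theta)q$, so the cost increases by at most $-\log(1-\theta)$. □

*Proof of Proposition 1.* Mixing nearly optimal individual occupancies with weights proportional to $T_j^\circ$ gives $T^\circ\le\sum_jT_j^\circ$, as in Wang and Ariu (2026, Proposition 1).

For the converse, fix $\omega\in\Sigma_p$. By induction on depth, $\omega$ is proportional to the occupation measure of one excursion from $o$ under the rule $\omega(a\mid h)$. Let $\alpha_j$ be the mass of pairs $(h,a)$ whose first action is in the support of $\pi^{(j)}(\cdot\mid o)$. Then $\sum_j\alpha_j\le1$. If $\alpha_j>0$, the normalized restriction of $\omega$ to these pairs is a tour occupancy, obtained by conditioning the first action of the excursion.

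An alternative for policy $j$ can be set equal to $p$ on all other pairs without changing its $j$-th value. Hence $F^\circ(\omega)\le\alpha_j/T_j^\circ$ for every $j$. Summing gives $F^\circ(\omega)\sum_jT_j^\circ\le1$. □

## B Proof of Theorem 1

**Lemma 4** (Information constraint for unfolded alternatives)**.** *Let $p$ be diffuse and $\delta<1/2$. For every δ-PC strategy and every $q\in\mathcal Q$ with $W(q)<0$, the quantity (4) at $\ell=\tau$ is at least $\mathrm{kl}(1-\delta,\delta)$.*

*Proof.* Fix $j$ and $k$ with $\sigma_jV_{q,j}+C_\gamma/k<0$. Fix an atomless law on each uncountable cell of $\mathcal G_k$.

*Removing atoms.* Call a draw $y\sim q(\cdot\mid h,a)$ *exceptional* if $y\in\mathcal S_1$ and $q(\{y\}\mid h,a)>0$. The *location* of an exceptional draw is an independent sample from the atomless law on its cell. The location of any other draw is $y$ itself. The law of a location has no atom in $\mathcal S_1$.

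Let $\mathsf E$ be the environment that runs $q$ internally and displays the locations as states. Rewards and target actions are evaluated at the displayed states. By coupling, its value satisfies $\sigma_jV_{\mathsf E,j}<0$.

*A random Markov kernel.* Fix $N$ and grow a forest whose roots are the discrete states. Each node carries a segment $h$. For every action $a$, it has $N$ branches, filled with independent draws $y\sim q(\cdot\mid h,a)$. A branch with $y\in\mathcal S_0$ points to the root $y$. Any other branch points to a new node with segment $(h,a,y)$, placed at the location of that draw.

There are countably many nodes, and their locations are almost surely distinct. We can therefore define $q_N\in\mathcal P$ as follows. From the location of a node, action $a$ follows one of its $N$ branches uniformly at random. All other rows are those of $p$.

Reveal the forest only as it is explored. Until some branch is taken twice, every transition reveals a fresh draw, exactly as in $\mathsf E$. Thus any interaction with at most $n$ transitions has a law, averaged over the forest, within $n^2/N$ in total variation of its law under $\mathsf E$.

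*The value of $q_N$.* Apply this bound to two $n$-step rollouts of $\pi^{(j)}$ that are independent given the forest. As $N\to\infty$, the mean of the $n$-step value of $q_N$ converges to the $n$-step value of $\mathsf E$, and its variance vanishes. Discounting controls the remaining steps uniformly. Hence $V_{q_N,j}\to V_{\mathsf E,j}$ in probability, and $W(q_N)<0$ with probability tending to one.

*Transferring correctness.* Lemma 2 now gives

$$\mathbb P_{\mathsf E}(\tau\le n,\hat\imath=\sigma)\le\delta+\mathbb P(W(q_N)\ge0)+n^2/N.$$

Letting $N\to\infty$ and then $n\to\infty$ yields $\mathbb P_{\mathsf E}(\tau<\infty,\hat\imath=\sigma)\le\delta$.

Let $E$ be the event that the strategy stops, returns $\sigma$, and has seen no transition that is exceptional for $q$. Without exceptional draws, $\mathsf E$ displays the trajectory of $q$. Hence $\mathbb P_q(E)\le\delta$. Each row of $q$ has countably many atoms and $p$ is diffuse, so $\mathbb P_p(E)\ge1-\delta$. Data processing completes the proof. □

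*Proof of Theorem 1.* Assume $\mathbb E_p[\tau]<\infty$. Form a tour that travels from $o$ to a state drawn from $\rho$, runs the strategy, and returns to $o$. With uniform actions on both trips, its mean length is at most $\mathbb E_p[\tau]+2D$. Let $\omega$ be its occupancy. Row divergences are nonnegative, so Lemma 4 gives

$$\mathrm{kl}(1-\delta,\delta)\le(\mathbb E_p[\tau]+2D)\,F^\circ(\omega)\le(\mathbb E_p[\tau]+2D)/T^\circ.\qquad□$$

## C Proof of Theorem 2

### C.1 Quantization loses no information

**Lemma 5** (Rates of plans)**.** *We have $\sup_vg_v\ge1/T^\circ$.*

*Proof.* Fix a small rational $\varepsilon>0$ and a tour with $F^\circ(\omega)\ge1/T^\circ-\varepsilon$. We construct a plan with $\eta=\varepsilon$ and $\sigma^v=\sigma$.

*The sampling rule.* Interrupt the tour after $n$ steps, and return home by uniform actions. Let $\omega'$ be the occupation measure of the active steps, divided by the total mean length. The discarded mass is $\mathbb E_p[(\ell-n)^+]$, and the added mean length is at most $D\,\mathbb P_p(\ell>n)$. Hence $\omega'\to\omega$ in total variation as $n\to\infty$.

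Now fix $n$. Describe the rule by its conditional probabilities of each action and of stopping. Replace these by their conditional expectations given the past actions and $\mathcal G_k$-cells, computed under $p$ with uniform actions. By martingale convergence, they converge almost surely under that law as $k\to\infty$.

Every $n$-step rule has a bounded density with respect to that law, given by a constant times the product of its conditional probabilities. The law of the active part therefore converges in total variation. The mean return time is a bounded function of the last state, so the mean length converges too. After a rational approximation, we obtain $n$, $k\ge1/\varepsilon$, and a rule with

$$\|\omega'-\omega\|_1\le\varepsilon/\log(2/\varepsilon).\tag{5}$$

*The resolution and predictor.* Set $k_n=k$, and proceed backward through $m=n-1,\dots,0$. Given $k_{m+1}$, the cells $c$ that can follow a segment of depth $m$ form a fixed finite set.

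For a candidate $k_m\ge k$, take the conditional mean of $p(c\mid x,a)$ given $a$ and the $\mathcal G_{k_m}$-cell of $x$, under $\omega'$ restricted to depth $m$. At depth zero, $x$ is known exactly. Let $f$ mix this mean with the uniform law on cells, with weight $\varepsilon$ on the latter.

As $k_m\to\infty$, the conditional mean converges to $p(c\mid x,a)$ almost everywhere, while $f$ stays bounded below. By bounded convergence, we can choose each $k_m$, and rational approximations of $f$, so that

$$\int\sum_cp(c\mid h,a)\log^+\frac{p(c\mid h,a)}{f(c\mid\bar h,a)}\,d\omega'\le3\varepsilon.\tag{6}$$

These refinements do not change the sampling rule or $\omega'$.

*Lifting a coarse alternative.* Let $\bar q\in\mathcal N_v$. Define $q\in\mathcal Q$ by drawing a cell $c$ from $\bar q$, and then a state from $p(\cdot\mid h,a)$ conditioned on $c$. If $c$ is null for that row, use a fixed point of $c$. Put $q'=(q+\varepsilon p)/(1+\varepsilon)$.

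The kernel $q$ induces $\bar q$, so (2) and coupling give $W(q')\le3C_\gamma\varepsilon$. By Lemma 3,

$$\Phi(\omega,q')\ge F^\circ(\omega)-C\varepsilon.\tag{7}$$

Within each cell that $p$ charges, $q'$ is proportional to $p$. Suppressing $(h,a)$, we obtain

$$\mathrm{KL}(p\|q')=\log(1+\varepsilon)+\sum_cp(c)\log\frac{p(c)}{\bar q(c)+\varepsilon p(c)}\in[0,\log(2/\varepsilon)].$$

The map $s\mapsto\log\frac s{\bar q(c)+\varepsilon s}$ is nondecreasing and 1-Lipschitz in $\log s$. Replacing $p(c)$ by $f(c)$ inside the logarithm thus loses at most $\log^+(p(c)/f(c))$. Combining (5), (6) and (7) gives

$$\frac{\mathbb E_p[\phi_{\bar q}]}{\mathbb E_p[\ell]}\ge\Phi(\omega',q')-4\varepsilon\ge\Phi(\omega,q')-5\varepsilon\ge\frac1{T^\circ}-C\varepsilon,$$

uniformly over $\bar q\in\mathcal N_v$. □

### C.2 Correctness

Condition on the past at the start of the certification stage of round $i$, and suppose $\sigma^v\ne\sigma$. By (2), the coarse kernel $\bar p$ induced by $p$ belongs to $\mathcal N_v$. Given the record so far, the next active cell has law $\bar p$. Each ratio in (3) at $\bar q=\bar p$ therefore has conditional mean at most $\sum_cf(c)=1$.

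The product of these ratios is a nonnegative supermartingale. By Ville's inequality, it reaches $e^{L_i}$ with probability at most $e^{-L_i}$. The total error probability is at most $\sum_{i\ge1}e^{-L_i}<\delta$. This argument uses only that $p\in\mathcal Q$.

### C.3 Termination and expected stopping time

Consider one round, and write $L=L_i$ and $\Lambda=\log L$. Asymptotic notation refers to $L\to\infty$. Fix $0<\varepsilon<g/2$, where $g=1/T^\circ$.

The tours of a listed plan are independent and identically distributed. Put $a_v=\inf_{\bar q\in\mathcal N_v}\mathbb E_p[\phi_{\bar q}]$ and $\ell_v=\mathbb E_p[\ell]$. Then $|a_v|\le\Lambda$ and $1\le\ell_v\le\Lambda+D$. Assumption 2 gives geometric tails for return times, so $\mathbb E_p[\ell^2]\le C\Lambda^2$.

After $m$ tours, the empirical law of the active record has expected $\ell_1$ error at most $\sqrt{\Lambda/m}$. This error, multiplied by $\Lambda$, bounds the error in the mean evidence for all $\bar q$ simultaneously. For any fixed $m\ge\sqrt L$, Markov's inequality now gives

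$$\mathbb P_p\big(|\hat a_v-a_v|+|\hat\ell_v-\ell_v|>L^{-1/8}\big)\le C\Lambda^{3/2}L^{-1/8}.\tag{8}$$

Outside this event, $|\hat g_v-g_v|\le(1+\Lambda)L^{-1/8}$. At most $\Lambda$ plans are listed, and each fixed plan is listed for large $L$. By Lemma 5, the selected plan has $g_v\ge g-\varepsilon$, except with probability $O(\Lambda^3L^{-1/8})$.

For such a plan, $g/2\le a_v\le\Lambda$. Hence $m_v=\lceil(1+\varepsilon)L/a_v\rceil$ lies between $\sqrt L$ and $L\Lambda$ for large $L$. Applying (8) to the fresh tours shows that certification succeeds by tour $m_v$, except with probability $O(\Lambda^{3/2}L^{-1/8})$.

The round therefore fails to stop with probability $o(1)$. By Wald's identity, its expected length is at most

$$\Lambda\lceil\sqrt L\rceil(\Lambda+D)+\frac{(1+\varepsilon)L}{g-\varepsilon}+(\Lambda+D)+O(\Lambda^3L^{-1/8})\,L\Lambda(\Lambda+D).$$

Since $\varepsilon$ is arbitrary, the expected length is at most $(T^\circ+o(1))L$.

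Each round starts at $o$, so these bounds hold conditionally on earlier rounds. As $L_i\to\infty$, the algorithm stops almost surely for every $\delta$. For any $\varepsilon\in(0,1)$ and all small $\delta$,

$$\mathbb E_p[\tau_\delta]\le D+\sum_{i\ge1}\varepsilon^{i-1}(T^\circ+\varepsilon)\big(\log(1/\delta)+i\big).$$

Divide by $\log(1/\delta)$, and let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. □

## D Proof of Theorem 3

Here $T^\star$, $T^\circ$ and $D$ refer to $p_\infty$. It suffices to prove the bounds with errors $C\varepsilon$ for small $\varepsilon$.

A learner in the finite model can replace tag $i$ by a uniform point of the $i$-th of $M$ equal subintervals of $[0,1]$. This turns each finite kernel into a Borel Markov kernel, preserves values and row divergences, and turns $p_M$ into $p_\infty$. Every tour and strategy for the continuous model is thus available in the finite one. In particular, the tabular characteristic time of $p_M$ is at most $T^\star$. Theorem 2 also gives the upper bound in (b), uniformly in $M$.

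### D.1 The lower bound with many states

Take a δ-PC strategy. We may assume $\mathbb E[\tau]\le T^\circ L$, where expectations are under $p_M$. Put $n=\lceil T^\circ L/\varepsilon\rceil$ and $\tau'=\tau\wedge n$. The event $E=\{\tau\le n,\hat\imath=\sigma\}$ has probability at least $1-\delta-\varepsilon$.

*An alternative with finite memory.* Embed the first $\tau'$ steps in a tour of $p_\infty$, as in Appendix B, feeding the strategy tags generated by internal randomization. This tour reads only base states. Let $\omega$ be its occupancy. By Lemma 3, some $q\in\mathcal Q$ has $W(q)\le-\varepsilon$ and $\Phi(\omega,q)\le1/T^\circ+C\varepsilon$.

Let $\bar p$ be the base kernel, and $\bar q$ the unfolded kernel that $q$ induces on base states. It has the same values as $q$, and no larger cost, by data processing in (4).

Choose $d$ with $2\gamma^d/(1-\gamma)\le\varepsilon/2$, and replace $\bar q$ by $\bar p$ at depths above $d$. This does not increase the cost. We now have $W(\bar q)\le-\varepsilon/2$ and

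$$\mathbb E\sum_{t<\tau'}\mathrm{KL}\big(\bar p(\cdot\mid\bar H_t,A_t)\,\|\,\bar q(\cdot\mid\bar H_t,A_t)\big)\le(\mathbb E[\tau]+2D)(1/T^\circ+C\varepsilon).\tag{9}$$

The *memory* of a base segment is the segment itself if its depth is at most $d$. Otherwise it is the last state together with an overflow symbol. The memory determines the row of $\bar q$, and can be updated from the action and the next base state. The number $K$ of memories depends only on $\varepsilon$ and the base instance.

*Storing the memory in the tag.* Assume $M\ge4Kn$. For each $s\in\mathcal B$, divide its tags uniformly at random into groups, one for each memory $m$ ending in $s$. Use fixed group sizes $M_m\ge M/(2K)$. This gives every state a label $\xi(x)$, with discrete states labeled by themselves.

Let $\eta=\varepsilon/(4C_\gamma)$, and define a Markov kernel $q_\xi$ as follows.

- With probability $1-\eta$, draw the next base state from $\bar q(\cdot\mid\xi(x),a)$. If it is in $\mathcal B$, draw its tag uniformly from the group of the updated memory.
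- With probability $\eta$, draw one of the $S_b=|\mathcal S_0|+|\mathcal B|$ base states uniformly, with a uniform tag where applicable.

Without the second case, the base process would follow $\bar q$ exactly. Coupling gives $W(q_\xi)\le-\varepsilon/4$ for every $\xi$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_{q_\xi}$ over labelings. Lemma 2 gives $\bar{\mathbb P}(E)\le\delta$.

*The mixture likelihood.* Fix a trajectory with $t\le n$ steps. A *repeat* is a visit to a tagged state seen earlier. Let $R$ be the number of repeats. Call a step *clean* if neither endpoint is a repeat. At most $2R$ steps are not clean.

Restrict the average to labelings that give each tagged state the memory of the trajectory at its first visit. Reveal these labels in order. A first visit with memory $m$ receives the required label with conditional probability at least

$$\frac{M_m-n}M\ge\frac{M_m}M\Big(1-\frac{2Kn}M\Big).$$

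Compare each transition probability of $q_\xi$ with that of $\bar q$ with uniform tags. On a clean step, the ratio is at least $1-\eta$, with an additional factor $M/M_m$ if the destination is tagged. That factor cancels $M_m/M$ above. On any other step, the ratio is at least $\eta/S_b$, and an uncancelled factor $M_m/M$ is at least $1/(2K)$.

The mixture likelihood is therefore at least the likelihood under $\bar q$ with uniform tags, multiplied by

$$(1-\eta)^t\Big(1-\frac{2Kn}M\Big)^t\Big(\frac{\eta}{2KS_b}\Big)^{2R}.\tag{10}$$

*Conclusion.* Under $p_M$, each of the first $n$ transitions creates a repeat with conditional probability at most $n/M$. Thus $\mathbb E[R]\le\mathbb E[\tau']\,n/M$ at time $\tau'$. Equations (9) and (10) bound the divergence between $\mathbb P_{p_M}$ and $\bar{\mathbb P}$ on the transcript stopped at $\tau'$. Applying data processing to $E$ gives

$$(1-\delta-\varepsilon)L-\log2\le(\mathbb E[\tau]+2D)\Big(\frac1{T^\circ}+C\varepsilon+C_\varepsilon\frac nM\Big).$$

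Choose $\kappa_+$ so that $M\ge\kappa_+L$ implies $M\ge4Kn$ and $C_\varepsilon n/M\le\varepsilon$. For small $\delta$, we obtain $\mathbb E[\tau]\ge(T^\circ-C\varepsilon)L$. □

### D.2 The upper bound with few states

Write $p=p_M$. We cover the alternatives by $e^{C_\varepsilon M}$ convex sets and test each one.

*The cover.* Suppose a finite kernel $q$ has $\sigma_jV_{q,j}<0$. Let $v$ be its value function for $\pi^{(j)}$ and the reward $\sigma_jr$. Round $v$ up to $u$ on the grid $\varepsilon\mathbb Z$. Round $\sum_yq(y\mid x,a)u(y)$ up to $b(x,a)$ on the same grid. At most $e^{C_\varepsilon M}$ triples $\alpha=(j,u,b)$ arise, and $q$ belongs to

$$\mathcal C_\alpha=\Big\{q':\sum_yq'(y\mid x,a)u(y)\le b(x,a)\ \text{ for all }x,a\Big\}.$$

For $q'\in\mathcal C_\alpha$, the Bellman operator maps $u$ to a function at most $v+2\gamma\varepsilon\le u+2\varepsilon$. Iterating gives $W(q')\le3\varepsilon/(1-\gamma)$.

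*Evidence against one set.* We use a reverse information projection, as in Grünwald et al. (2024). In each row, let $q_\alpha$ minimize $\mathrm{KL}(p\,\|\,(1-\varepsilon)q'+\varepsilon p)$ over $q'\in\mathcal C_\alpha$. Put $\tilde q_\alpha=(1-\varepsilon)q_\alpha+\varepsilon p$, so that $W(\tilde q_\alpha)\le C\varepsilon$. With $0/0=0$, first-order optimality gives, in every row,

$$\sum_y\frac{p(y)q'(y)}{\tilde q_\alpha(y)}\le\sum_y\frac{p(y)q_\alpha(y)}{\tilde q_\alpha(y)}\le\frac1{1-\varepsilon}\qquad(q'\in\mathcal C_\alpha).$$

Hence $e_\alpha=\varepsilon+(1-\varepsilon)^2p/\tilde q_\alpha$ has conditional mean at most one under every kernel in $\mathcal C_\alpha$. It takes values in $[\varepsilon,2/\varepsilon]$. Under $p$, its expected logarithm is at least $\mathrm{KL}(p\|\tilde q_\alpha)+2\log(1-\varepsilon)$.

*The test.* Choose a tour with $F^\star(\omega)\ge1/T^\star-\varepsilon$. Truncate it as in Lemma 5 so that (5) holds. This choice does not depend on $M$. Let $\bar\ell$ be the resulting mean length.

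The row divergences of $\tilde q_\alpha$ are at most $\log(1/\varepsilon)$. By (5) and the Markov case of Lemma 3, the sum of $\log e_\alpha$ over the active steps of a tour has mean at least $(1/T^\star-C_1\varepsilon)\bar\ell$, where $C_1>0$ depends only on the instance. The sum is bounded in absolute value by $C_\varepsilon$.

Travel to $o$ and run

$$\Big\lceil\frac{\log(2/\delta)}{(1/T^\star-2C_1\varepsilon)\bar\ell}\Big\rceil$$

tours. Return $\sigma$ if the product of the $e_\alpha$ is at least $2/\delta$ for every $\alpha$. Otherwise run PT-QSC at level $\delta/2$.

Every alternative lies in some $\mathcal C_\alpha$, so Ville's inequality shows that this strategy is δ-PC. Under $p$, Hoeffding's inequality and a union bound show that PT-QSC is called with probability at most $\exp(C_\varepsilon M-L/C_\varepsilon)$. For $M\le\kappa_-L$ with $\kappa_-$ small, this tends to zero. Such a call costs $O(L)$ in expectation, so the total cost is at most $(T^\star+C\varepsilon)L$ for small $\delta$. □

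## E Proof of Proposition 2

*Lower bounds.* Changing the bias of the coin to an arbitrarily small negative number reverses every sign. The cost per coin toss tends to $I_\Delta$. An excursion containing a toss has length $n+2$. Therefore

$$T^\star\ge T_j^\star\ge(n+2)/I_\Delta,\qquad T_j^\circ\ge T_j^\star.$$

An unfolded alternative need only change the coin on segments that follow $\pi^{(j)}$. An excursion reaches $b_n$ along such a segment with probability at most $2^{1-n}$, and it has length at least two. These segments have occupancy at most $2^{-n}$, so $T_j^\circ\ge2^n/I_\Delta$. Proposition 1 gives the bound on $T^\circ$.

*Upper bound on $T^\star$.* Fix $\theta\in(0,1)$, and use the following one-excursion tour. With probability $\theta$, follow a uniformly chosen target. Otherwise play $0$ until $b_n$, and $1$ afterwards. Its length is at most $n+2$. Constants in $O(\cdot)$ may depend on $J,n,\gamma,\theta$.

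Let $q$ be Markov with $V_{q,j}<0$. Since $I_\Delta\le\Delta^2$, we may assume $\Phi(\omega,q)\le\Delta^2$.

From a state $x$, play action $1$ until $o$, and let $G$ be the discounted reward divided by $\gamma$. Put $u(x)=\mathbb E_{q}[G\mid X_0=x]$, with $u(o)=0$. The variable $G$ is bounded. Under $p$, from any copy of $b_n$, it equals $\pm1$ and has mean $\Delta$.

For such a copy $x$, let $K(x)$ be the divergence between the laws of this path under $p$ and $q$. Write $\langle\cdot\rangle$ for the average over the tag of $b_n$. By (4),

$$(1-\theta)\langle K\rangle\le(n+2)\Phi(\omega,q).\tag{11}$$

Pinsker's inequality then gives $\langle u^2\rangle=O(\Delta^2)$.

Let $P$ and $Q$ be the laws, under $p$ and $q$, of the first $n$ steps of $\pi^{(j)}$ from $o$, stopped on returning to $o$. Let $Y$ be the discounted reward of these steps, plus $\gamma^{n+1}u(X_n)$ if no return has occurred. Then

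$$\mathrm{KL}(P\|Q)=O(\Delta^2),\qquad\mathbb E_P[Y]=2^{1-n}\gamma^{n+1}\langle u\rangle,\qquad\mathbb E_P[Y^2]=O(\Delta^2).$$

Because $q$ is Markov, $\mathbb E_Q[Y]$ is the expected discounted reward of one excursion of $\pi^{(j)}$. It has the sign of $V_{q,j}$ and is negative.

Write $dQ-dP=2\sqrt{dP}(\sqrt{dQ}-\sqrt{dP})+(\sqrt{dQ}-\sqrt{dP})^2$. Cauchy–Schwarz and $\int(\sqrt{dQ}-\sqrt{dP})^2\le\mathrm{KL}(P\|Q)$ give

$$|\mathbb E_Q[Y]-\mathbb E_P[Y]|\le2\sqrt{\mathbb E_P[Y^2]\,\mathrm{KL}(P\|Q)}+\|Y\|_\infty\mathrm{KL}(P\|Q)=O(\Delta^2).$$

Hence $\langle u\rangle\le O(\Delta^2)$.

Finally, $1+\Delta G>0$ for small $\Delta$. From each copy $x$ of $b_n$,$$K(x)\ge\mathbb E_p\log(1+\Delta G)-\log\mathbb E_q[1+\Delta G]\ge I_\Delta-\Delta u(x).$$

Thus $\langle K\rangle\ge I_\Delta-O(\Delta^3)$. Since $I_\Delta\sim\Delta^2/2$, equation (11) yields

$$\limsup_{\Delta\downarrow0}I_\Delta T^\star\le\frac{n+2}{1-\theta}.$$

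Letting $\theta\downarrow0$ completes the proof. □
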